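# Lower Bounds for 2-Variable Integer Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that a deterministic algorithm needs $\Omega((\log s)^{1/3})$ arithmetic operations to decide whether a triangle with $s$-bit coefficients contains an integer point. This holds even if multiplication, division with remainder and the extended gcd have unit cost on numbers of any length. If all numbers have $O(s)$ bits, the bound is $\Omega(\sqrt{\log s})$. The algorithm may depend on $s$ and use constants of up to $\sqrt s$ bits. In the bit model, the problem is $\mathrm{NC}^1$-hard.

## 1 Introduction

The greatest common divisor of two integers is the optimum of an integer program with two variables and one constraint. Eisenbrand and Rote [6] proved a converse at the level of running times. They solve a 2-variable integer program with a fixed number of $s$-bit constraints with $O(s)$ arithmetic operations, or with $O(M(s)\log s)$ bit operations, where $M(s)$ is the cost of multiplication.

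Their algorithm makes a constant number of "gcd-like" computations. Some of these ask for more than a gcd: they interrupt the Euclidean algorithm at a prescribed remainder. The strongest form of the converse would be a reduction to the gcd itself, with a constant number of arithmetic operations and extended gcd calls. Any faster gcd algorithm would then speed up integer programming, whatever method it used.

We show that no such reduction exists. Already for three constraints, the number of operations and calls must grow like a power of $\log s$. The same holds for shortest vectors in planar lattices.

**Previous work.** Eisenbrand and Laue [5] lowered the arithmetic complexity for $m$ constraints to $O(m+s)$. Lower bounds are inherited from the gcd. The table lists them for algorithms with $+,-,*$, division with remainder, and comparisons.

| Lower bound | problem | unit-cost extended gcd | operations |
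|---|---|---|---|
| Mansour, Schieber, Tiwari [12] | gcd | no | $\Omega(\log\log s)$ |
| van den Dries, Moschovakis [4] | gcd | no | $\Omega(\sqrt{\log s})$ |
| This paper (Theorem 2) | 3 constraints | yes | $\Omega((\log s)^{1/3})$ |
| This paper, numbers of size $O(s)$ | 3 constraints | yes | $\Omega(\sqrt{\log s})$ |

The first two bounds say nothing once the gcd is an instruction, and we have found no published bound that survives this change. The gap to the upper bound $O(s)$ remains large.

In parallel computation, planar integer programming is NC-equivalent to computing the whole Euclidean sequence [14]. For polynomials, the gcd and the Bézout coefficients have arithmetic circuits of constant depth and polynomial size [1], while the remainder sequence does not [7]. We use a degeneration from [7] to show that integer feasibility of triangles is $\mathrm{NC}^1$-hard (Theorem 3). We know of no such hardness result for the integer gcd.

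**Outline of the method.** Our triangles depend on two integers $a,c$. If $(a,c)$ lies far out on a parabola $a=\alpha c^2+\rho$, then the triangle contains an integer point exactly if $\alpha$ has an even denominator. Along a suitable arithmetic progression on the parabola, all numbers computed by an algorithm are polynomials in the parameter. This is the approach to division in [12]; for gcds in polynomial families see [3].

We want to perturb $\alpha$ without the algorithm noticing. The difficulty is that a gcd can expose the denominators of the coefficients of these polynomials. We therefore make the whole computation pass through one fixed integer point. This point normalizes every gcd, and the polynomials then depend continuously on $\alpha$ as long as their degrees do not change.

If the degrees do change, we move to another point and another parabola. Each move multiplies the size of the numbers by a large factor, so the number of moves determines the lower bound. For $T$ instructions, counting the possible degrees bounds this number only exponentially. The central step is a dimension argument which shows that $O(T)$ moves suffice (Lemma 5 and Proposition 1). It adapts the familiar argument for chains of rational curves [11, Sect. IV.4].

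**Complexity models.** An *arithmetic algorithm* for inputs of size at most $s$ is a computation tree, which may depend on $s$. An instruction either loads an integer constant of size at most $\sqrt s$, or applies one of the following to earlier numbers $f,g$:

- addition, subtraction or multiplication;
- division with remainder;
- the extended gcd, which returns $e=\gcd(f,g)$ and $u,v$ with $uf-vg=e$ and $0\le u<|g|/e$.

The last two require $g\neq0$. The tree branches on the signs of the results, and its cost is its depth. Rational arithmetic and rounding can be simulated with constant overhead. Section 5 uses Boolean circuits instead.

## 2 Preliminaries

The *size* of an integer is its bit length. For fractions, vectors and constraints, we take the largest size of an integer that occurs. We study the following special case of integer programming.

*Problem 1 (TRIANGLE).* Given three integral constraints that define a triangle in $\mathbb R^2$, decide whether it contains an integer point.

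### 2.1 The Hard Triangles

For integers $a$ and $c>0$, let
$$\Delta(a,c)=\{\,x\in\mathbb R^2 \mid x_2\ge0,\ \ x_2+|2ax_2-c^2(2x_1-1)|\le c\,\}.$$

**Lemma 1.** *Let $a=(p/q)c^2+\rho$, where $p/q$ is in lowest terms, $q>0$, and $c>q(2|\rho|+1)$. Then $\Delta(a,c)$ contains an integer point if and only if $q$ is even.*

*Proof.* The expression between the bars equals
$$c^2(2px_2-2qx_1+q)/q+2\rho x_2 .$$
If $q$ is odd, the bracket is odd at every integer point. For $0\le x_2\le c$, the absolute value is then at least $c^2/q-2|\rho|c>c$. If $q$ is even, the bracket vanishes at the integer point $((p+1)/2,\,q/2)$. This point lies in the triangle, since $q/2+|\rho|q<c$. □

### 2.2 Relaxed Trees

We take $a,c$ as the inputs and compute the constraints in $O(1)$ steps. In a *relaxed tree*, division and gcd are replaced by two instructions whose outcome is not unique.

**(D)** Return any integers $w,r,\bar r$ with $f=wg+r$ and $r+\bar r=3g$, such that $r$ and $\bar r$ have the sign of $g$.

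**(G)** Return any integers $g_1,f_1,e,u,v$ with $g=eg_1$, $f=ef_1$ and $uf_1-vg_1=1$.

They are applied only to earlier results whose signs on the path are nonzero. The tree must answer correctly for all permitted outcomes.

Every arithmetic algorithm becomes a relaxed tree with constant overhead. Zero operands are handled by branching. After (D), at most two corrections give the true quotient and remainder. After (G), we correct the sign of $e$, reduce $u$ modulo $|g_1|$, and recompute $v=(uf_1-1)/g_1$. If the algorithm uses only numbers of size at most $Ls$, then all *factors of multiplications* in the relaxed tree have size at most $Ls$.

In Sections 3 and 4 we fix a relaxed tree of depth $T\ge1$. We add leaves with arbitrary answers so that each inner node has a child for every sign vector. There are $2^{O(T)}$ nodes. The *entries* of a path are the two inputs followed by all results, in the order listed above. A path has at most $5T+2$ entries.

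### 2.3 Subresultants and Quantifier Elimination

Let $f,g$ be nonzero polynomials over a field, and let $0\le k\le\min(\deg f,\deg g)$. The *subresultant* $R_k$ has degree at most $k$, and its coefficients are minors of the Sylvester matrix. For the largest $k$, we let $R_k$ be an operand of degree $k$. We use two facts [2, Chaps. 4 and 8]. If $\deg R_k=k$, then $\deg\gcd(f,g)\le k$. If $\deg\gcd(f,g)=k$, then $R_k$ is a gcd of $f$ and $g$.

**Theorem 1 (Quantifier elimination [8]).** *Consider a prenex first-order formula over $\mathbb C$ with $\nu\ge2$ variables and $b\ge1$ quantifier blocks, whose polynomials have degrees summing to $D\ge2$. The set it defines is a Boolean combination of zero sets of polynomials whose degrees sum to at most $D^{\nu^{O(b)}}$.*

Closure and density refer to the Zariski topology. The dimension of a set is that of its closure, and $\dim\emptyset=-1$.

## 3 Computations Along a Parabola

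Let $\sigma$ be the sequence of instructions on a path from the root, with $N$ entries. Let $V_\sigma\subseteq\mathbb C^N$ consist of the vectors that satisfy the equations of these instructions and in which all operands of (D) and (G) are nonzero. Sign conditions are ignored. A *state* is a pair
$$z=(y,\alpha)\in S_\sigma:=V_\sigma\times\mathbb C .$$
It is *integral* if $y\in\mathbb Z^N$ and $\alpha\in\mathbb Q$. We write $y_f$ for the coordinate of $y$ belonging to the entry $f$.

**Lemma 2.** *For each state $z=(y,\alpha)$ there is exactly one tuple $F_z\in\mathbb C[n]^N$ that satisfies $F_z(0)=y$, the equations of $\sigma$, and the following conditions:*

- *the inputs are $c=y_c+n$ and $a=y_a+\alpha(c^2-y_c^2)$;*
- *$\deg r\le\deg g$ in each (D);*
- *$\deg u\le\deg g_1$ and $\deg v\le\deg f_1$ in each (G).*

*Proof.* We go through the instructions. Constants and ring operations leave no choice. In (D), the degree condition determines $w$ up to an additive constant, which is fixed by $w(0)=y_w$.

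In (G), the equations force $e$ to be a gcd of $f$ and $g$. Since $g(0)\ne0$ and $y_e\neq0$, exactly one gcd satisfies $e(0)=y_e$. It determines $f_1$ and $g_1$. The conditions $uf_1-vg_1=1$ and $u(0)=y_u$ form a square linear system for the coefficients of $u$ and $v$. A solution of the homogeneous system is a scalar multiple of $(g_1,f_1)$, and it is zero because $g_1(0)\ne0$. So the system is nonsingular.

In all cases, the remaining values at $0$ agree with $y$ because $y$ satisfies the same equations. □

Only a multiplication can raise the largest degree, so all degrees are at most $2^{T+1}$. Forgetting the last instruction commutes with $z\mapsto F_z$. Uniqueness also gives
$$F_{(F_z(t),\alpha)}(n)=F_z(n+t)\qquad\text{whenever }F_z(t)\in V_\sigma. \tag{1}$$

The *pattern* $\deg z$ is the sequence of degrees of the entries of $F_z$, with $\deg 0=-\infty$. Patterns are ordered lexicographically. The *weight* of an integer polynomial is its total degree plus the bit length of the sum of the absolute values of its coefficients.

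**Lemma 3.** *Let $\pi$ be the pattern of a state in $S_\sigma$, with all degrees at most $d$, where $d\ge2$. There are an integer polynomial $\Theta(z)$ and a tuple $\Gamma(z)$ of polynomials in $n$ with the following properties. The coefficients of $\Gamma$ have the form $G(z)/\Theta(z)$, where $\Theta$ and the integer polynomials $G$ have weight $d^{O(T)}$. For every $z\in S_\sigma$:*

(a) *If $\deg z=\pi$, then $\Theta(z)\ne0$.*

(b) *If $\Theta(z)\ne0$, then $\Gamma(z)$ has exactly the degrees $\pi$, and $\deg z\ge\pi$. Moreover, $F_z=\Gamma(z)$ on every initial sequence of instructions on which $\deg z$ agrees with $\pi$.*

*Proof.* We treat the inputs as instruction $0$ and proceed by induction. We write the construction of Lemma 2 as a formula, assuming that the operands have the degrees given by $\pi$.

For inputs, constants and ring operations, the formula is polynomial. For (D), it is long division, whose denominator is a power of the leading coefficient of $g$. For (G), the pattern prescribes $k=\deg e$. We put $e=y_eR_k/R_k(0)$, obtain $f_1,g_1$ by long division, and obtain $u,v$ by Cramer's rule. In every case the new coefficients are rational functions of $z$ and the coefficients of the operands. Their numerators and common denominator have weight $d^{O(1)}$.

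Substitute the earlier entries of $\Gamma$. Truncate each result above the degree given by $\pi$, and append it to $\Gamma$. Bring all coefficients to a common denominator $\Theta$, in which we include the following factors:

- the previous $\Theta$;
- the numerators of all quantities by which we divided, among them the coefficient of $n^k$ in $R_k$;
- the numerators of the new coefficients that $\pi$ designates as leading.

One instruction multiplies the weights by $d^{O(1)}$. None of the factors vanishes at a state with pattern $\pi$. This proves the weight bound, (a), and the first claim of (b).

Now let $\Theta(z)\ne0$, and suppose that $\deg z$ agrees with $\pi$ before the current instruction. By induction, the formula receives the true operands. In the case of (G), their gcd has degree at most $k$. If its degree is smaller, then the first result $g_1$ has larger degree than prescribed, and $\deg z>\pi$.

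In all other cases, the formula gives the true results before truncation. Each has at least its prescribed degree. Thus either $\deg z>\pi$, or all these degrees agree with $\pi$ and the truncation changes nothing. □

For an integral state of size $h$ with degrees at most $d$, it follows that $F_z$ has rational coefficients, with numerators and a common denominator of size $d^{O(T)}h$. The *sign* of a real polynomial is the sign of its leading coefficient.

**Lemma 4.** *Let $z=(y,\alpha)$ be an integral state of size $h$ with degrees at most $d$. There is an integer $j\le d^{O(T)}h$ such that every real $\beta$ with $|\beta-\alpha|\le2^{-j}$ satisfies $\deg(y,\beta)\ge\deg z$. On every initial sequence of instructions on which the two patterns agree, $F_{(y,\beta)}$ and $F_z$ have the same signs.*

*Proof.* Apply Lemma 3 with $\pi=\deg z$. After clearing denominators, $\Theta(y,\alpha+\varepsilon)$ is an integer polynomial in $\varepsilon$ with nonzero constant term and coefficients of size $d^{O(T)}h$. By Cauchy's bound, it has no zero with $|\varepsilon|\le2^{-j}$ for a suitable $j$. On this interval the leading coefficients of $\Gamma$ are continuous and nonzero. The claims now follow from Lemma 3(b). □

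## 4 The Lower Bound in the Arithmetic Model

### 4.1 Stable States

A *successor* of $z\in S_\sigma$ is a state of the form $(F_z(t),\beta)$ with $t,\beta\in\mathbb C$. Put $K=6T+5$. We call $z$ *unstable* if there is a chain $z=z_0,z_1,\dots,z_l$ of successors with $1\le l\le K$ and
$$\deg z_0=\dots=\deg z_{l-1}<\deg z_l .$$
Otherwise $z$ is *stable*.

For $Y\subseteq S_\sigma$, let $Y^-$ be the set of states $z\in S_\sigma$ for which $\{(t,\beta)\mid(F_z(t),\beta)\in Y\}$ is dense in $\mathbb C^2$. Let $Y^*$ be the set of unstable states in $Y^-$.

**Lemma 5.** *If $Y\neq\emptyset$, then $\dim Y^-\le\dim Y$ and $\dim Y^*<\dim Y$.*

*Proof.* For $z=(y,\alpha)\in Y^-$, the polynomial map $(t,\beta)\mapsto(F_z(t),\beta)$ sends all of $\mathbb C^2$ into $\overline Y$. It sends $(0,\alpha)$ to $z$. Hence $Y^-\subseteq\overline Y$.

Suppose that $\dim Y^*=\dim Y$. There are finitely many patterns. So some irreducible component $X$ of $\overline Y$ has a dense subset $X'\subseteq Y^*$ on which the pattern is a constant $\pi$. Take $\Theta$ and $\Gamma$ for $\pi$ from Lemma 3, and consider
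$$\Phi(z,t,\beta)=(\Gamma(z)(t),\beta).$$
This map is regular on the irreducible variety $(X\setminus\{\Theta=0\})\times\mathbb C^2$. It sends the dense subset $X'\times\mathbb C^2$ into $\overline Y$. The closure of its image is therefore an irreducible subset of $\overline Y$. It contains $X'$, so it equals $X$. Consequently, all successors of a state in $X$ with pattern $\pi$ lie in $X$.

No state in $X$ has a pattern $\pi'>\pi$. Otherwise the polynomial $\Theta'$ belonging to $\pi'$ would not vanish identically on $X$. It would then be nonzero at some point of $X'$, and this point would have pattern at least $\pi'$.

Together, these two facts show that the states in $X'$ are stable, a contradiction. □

### 4.2 Generic Moves

To use Lemma 5, we must choose successors generically with respect to sets that depend on later choices. We therefore provide for all possibilities at once.

Let $\mathcal Y$ be the family of sets obtained from the spaces $S_\sigma$ by at most $2K$ operations of three kinds: $Y\mapsto Y^-$, $Y\mapsto Y^*$, and the projection that forgets the last instruction. It has $2^{O(T)}$ members.

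**Lemma 6.** *Let $z\in S_\sigma$ be an integral state of size $h$ with degrees at most $d$. It has an integral successor $z'=(y',\beta)$ of size at most $d^{O(T)}(h+2^{O(T^2)})$ with the following properties.*

(a) *For every nonzero entry of $F_z$, the corresponding coordinate of $y'$ is nonzero.*

(b) *We have $\deg z'\ge\deg z$. The signs agree on every initial sequence of instructions on which the patterns agree.*

(c) *If $z'\in Y$, where $Y\in\mathcal Y$ is a subset of $S_\sigma$, then $z\in Y^-$.*

*Proof.* We first describe the members of $\mathcal Y$ by formulas. Represent a tuple $F$ of polynomials by $2^{O(T)}$ coefficient variables. By Lemma 2, the statement "$z$ is a state and $F=F_z$" is a Boolean combination of polynomial equations whose degrees sum to $2^{O(T)}$. So is the comparison of two patterns. Instability and projection therefore need one existential block each.

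A constructible set $E\subseteq\mathbb C^2$ is dense if and only if three of its translates cover $\mathbb C^2$ (cf. [10]). Indeed, either $E$ or its complement lies in a curve, and three general translates of a curve have no common point. Density is thus expressed by
$$\exists p_1,p_2,p_3\ \forall p\ \exists p':\quad p'\in E\ \wedge\ \bigvee_i\,(p=p'+p_i),$$
in which $E$ occurs only once.

Hence every $Y\in\mathcal Y$ has a formula with $O(T)$ blocks, $2^{O(T)}$ variables, and degree sum $2^{O(T)}$. By Theorem 1, it has a quantifier-free description with degree sum $2^{2^{O(T^2)}}$.

Substitute $(F_z(t),\beta)$ into all polynomials that describe members of $\mathcal Y$ in $S_\sigma$. Let $H(t,\beta)$ be the product of the nonzero results and of the nonzero entries of $F_z(t)$. Its degree $D$ is at most $2^{2^{O(T^2)}}$. For each such $Y$, the statement $(F_z(t),\beta)\in Y$ has the same truth value throughout the dense set $\{H\ne0\}$. So every pair with $H(t,\beta)\ne0$ gives a successor satisfying (a) and (c).

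Let $Q$ be the common denominator of $F_z$, and write $z=(y,\alpha)$. Choose $t\in\{Q,2Q,\dots,(D+1)Q\}$ such that $H(t,\cdot)$ is not the zero polynomial. Then $y'=F_z(t)$ is integral, because $F_z(0)$ is. By (1), the state $(y',\alpha)$ has the same pattern and signs as $z$.

Take $j$ from Lemma 4 for this state. One of the numbers $\beta=\alpha+1/(2^j+i)$, $0\le i\le D$, satisfies $H(t,\beta)\ne0$. This choice gives (b) and the size bound. □

We call the passage from $z$ to $z'$ a *move*.

### 4.3 Descending the Tree

An integral state $z$ *follows* a path if the results in $F_z$ have the signs prescribed by the path, and if in every (D) both $r$ and $\bar r$ have the degree and sign of $g$. Let $n$ be a multiple of the common denominator of $F_z$ that exceeds all real roots of its nonzero entries. Then $F_z(n)$ is a permitted integer computation along this path.

We descend the tree in phases, starting at the root with $y_a=y_c=\alpha=1$. At the start of each phase, the state follows the path to the current node, and no nonzero entry of $F_z$ vanishes at $0$. A phase has three parts.

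1. Extend $y$ by integers that satisfy the equations of the current instruction. For (G), use the extended gcd of $y_f$ and $y_g$. For (D), let $w_0$ be the polynomial quotient of $f$ by $g$, and set $y_w=\lfloor w_0(0)\rfloor-1$.
2. While the state is unstable, make a move.
3. Make one more move. Then go to the child given by the signs of the new results.

**Proposition 1.** *Suppose that all degrees met during the descent are at most $d$, where $d\ge2$. Then the descent reaches a leaf after at most $6T+3$ moves, and all its states have size at most $d^{O(T^2)}\sqrt s$. There are two triangles $\Delta(a,c)$ of size at most $d^{O(T^2)}\sqrt s$, one with and one without an integer point, that have permitted computations ending at this leaf.*

*Proof.* For the moment, stop the descent as soon as it has made $5T+4$ moves from unstable states. It then makes at most $6T+4=K-1$ moves in total.

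*The invariant.* The operands of (D) and (G) are nonzero polynomials, so they do not vanish at $0$. Thus part 1 produces a state.

At the end of part 2, the state is stable. Restrict all later states to the instructions present at that moment. Each move replaces the restricted state by a successor, and by Lemma 6(b) the pattern does not decrease. By stability it does not increase either. Hence the degrees and signs of these instructions never change again. In particular, Lemma 6(a) shows that after part 3 no nonzero entry vanishes at $0$.

It remains to check an instruction (D) during its own phase. After part 1, we have $r=\kappa g+r_0$ with $\kappa=w_0(0)-y_w\in[1,2)$ and $\deg r_0<\deg g$. So $r$ and $\bar r$ have the degree and sign of $g$. A move cannot raise their degrees, since $\deg g$ is already fixed. Nor can it change $\deg w$: either $\deg w=\deg f-\deg g>0$, or $w$ is a constant, which a move preserves. By Lemma 6(b), the pattern and the signs stay the same.

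*The number of moves.* Suppose that the descent is stopped at a state in $S_\sigma$. Put $Y=S_\sigma$, so that $\dim Y\le5T+3$. Go backwards through the descent, updating $Y$ as follows:

- at an extension, replace $Y$ by its projection;
- at a move from a stable state, replace $Y$ by $Y^-$;
- at a move from an unstable state, replace $Y$ by $Y^*$.

There are at most $2K$ updates, so all these sets belong to $\mathcal Y$. By Lemma 6(c), each contains the state that the descent had at that time, and is therefore nonempty. By Lemma 5, the dimension never rises, and it drops $5T+4$ times. This is impossible.

Hence the descent reaches a leaf after at most $(5T+3)+T$ moves. An extension multiplies the size by at most $d^{O(T)}$, or introduces a constant of size at most $\sqrt s$. With Lemma 6, all states have size at most $d^{O(T^2)}\sqrt s$.

*The two triangles.* Let $z=(y,\alpha)$ be the final state, and take $j$ from Lemma 4. For rational $\beta$ with $|\beta-\alpha|\le2^{-j}$, the state $(y,\beta)$ is a successor of $z$ whose pattern is not smaller. By stability in the last phase, the pattern is the same. So the signs are the same, and $(y,\beta)$ follows the path to the leaf.

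Choose one such $\beta$ with reduced denominator $2^{j+1}$, and another whose denominator divides $3^j$. In both cases the inputs satisfy $a=\beta c^2+\rho$ with the constant $\rho=y_a-\beta y_c^2$. Evaluate $F_{(y,\beta)}$ at a multiple $n$ of its common denominator that exceeds all real roots and is large enough for Lemma 1. A number $n$ of size $d^{O(T^2)}\sqrt s$ suffices. By Lemma 1, the first triangle contains an integer point and the second does not. □

We can now prove the main result.

**Theorem 2.** *Every arithmetic algorithm (with unit-cost extended gcd and constants of size at most $\sqrt s$) that solves TRIANGLE for all constraints of size at most $s$ has depth $\Omega((\log s)^{1/3})$. If it uses only numbers of size at most $Ls$ on these inputs, where $L\ge2$, then its depth is $\Omega(\sqrt{\log s/\log L})$.*

*Proof.* Pass to a relaxed tree of depth $T$. It errs on one of the two triangles of Proposition 1, so this triangle has size greater than $s$. With $d=2^{T+1}$ we get $2^{O(T^3)}\sqrt s>s$, which is the first claim.

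For the second claim, put $d=10L$. Suppose that $s$ is large and $T^2\log L\le\varepsilon\log s$, for a sufficiently small absolute constant $\varepsilon>0$. As long as the degrees stay at most $d$, the size estimates of Proposition 1 apply. The numerators and the common denominator $Q$ of $F_z$ then have size at most $s/100$.

Consider the start of a phase whose instruction is a multiplication. Choose a multiple $n$ of $Q$ with $2^{s/4}\le n<2^{s/4+1}$. Then $F_z(n)$ is a permitted computation that reaches the current node, on a triangle of size at most $s$. A factor of degree $k$ has absolute value at least $n^k/(2Q)$ and size at most $Ls$. Therefore $k\le5L$, and the product has degree at most $d$.

No other instruction raises the largest degree, and the degrees of the operands are fixed during a phase. So the degrees stay at most $d$ throughout. Proposition 1 now gives an error on a triangle of size at most $s$, a contradiction. □

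By [6, Lemma 1 and Sect. 2.3], TRIANGLE can be solved with one shortest vector computation and $O(1)$ further instructions, all on numbers of size $O(s)$. This gives the following consequence.

**Corollary 1.** *In the same model, computing a Euclidean shortest vector of a planar lattice from a basis of size $s$ takes $\Omega((\log s)^{1/3})$ operations. It takes $\Omega(\sqrt{\log s})$ operations if all numbers have size $O(s)$.* □

## 5 Hardness in the Bit Model

Theorem 2 does not cover algorithms that work on all bits of the input in parallel. For these we prove a conditional bound. Recall that $\mathrm{NC}^1$ is defined by polynomial-size circuits of bounded fan-in and logarithmic depth. The classes $\mathrm{AC}^0$ and $\mathrm{TC}^0$ are defined by polynomial-size circuits of unbounded fan-in and constant depth, without and with majority gates. Robinson [13] proved that the word problem of the free group of rank two is $\mathrm{NC}^1$-hard under $\mathrm{AC}^0$ reductions.

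### 5.1 From Words to Continuants

Let $C(\delta)=\left(\begin{smallmatrix}\delta&-1\\1&0\end{smallmatrix}\right)$. The matrices
$$A=-C(2)C(0)=\begin{pmatrix}1&2\\0&1\end{pmatrix},\qquad B=-C(0)C(-2)=\begin{pmatrix}1&0\\2&1\end{pmatrix}$$
are Sanov's generators of a free group. Its upper triangular elements are the powers of $A$. We use the free subgroup generated by $B$ and $ABA^{-1}$. In this subgroup the exponent sum of $A$ is zero, so an element $W$ is the identity if and only if $W_{2,1}=0$.

Up to sign, each of the two generators and their inverses is a product of six matrices $C(\delta)$ with $\delta\in\{0,\pm2\}$, where we pad with $C(0)^2=-I$. A word of length $\ell\ge1$ with value $W$ thus gives, letter by letter, a factorization
$$\pm C(0)W=C(\delta_k)\cdots C(\delta_0),\qquad k=6\ell .$$

Let $J_j$ be the determinant of the tridiagonal matrix with diagonal $\delta_0,\dots,\delta_{j-1}$ and ones next to the diagonal. Then $J_{j+1}=\delta_jJ_j-J_{j-1}$. Hence $|J_j|\le3^j$, and $(J_{k+1},J_k)^{\mathrm T}$ is the first column of the product. So $J_{k+1}=0$ if and only if $W=I$, and in that case $|J_k|=1$.

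### 5.2 From Continuants to Triangles

Ferman [7] showed that Hankel determinants degenerate to such tridiagonal determinants. We use a numerical version of this degeneration, and then write the Hankel entries as the digits of one integer.

**Theorem 3.** *TRIANGLE is $\mathrm{NC}^1$-hard under $\mathrm{AC}^0$ reductions.*

*Proof.* Put $\lambda=2^{k^2}$ and $\tau=\lambda^{2k^2-1}$. Let $\eta_{2i}=\delta_i$ and $\eta_{2i+1}=1$, and define
$$\mu_l=\eta_l\,\lambda^{\lceil l^2/2\rceil}\quad(0\le l\le2k),\qquad D_j=\det(\mu_{i+i'})_{0\le i,i'<j}.$$
Divide row $i$ and column $i$ by $\lambda^{i^2}$, for every $i$. The entries become $\eta_{i+i'}\lambda^{-\lfloor(i-i')^2/2\rfloor}$. This is the tridiagonal matrix above, together with further entries of absolute value at most $2\lambda^{-2}$.

For $j\le k+1$, the scaled determinant therefore differs from $J_j$ by at most $(k+1)!\,2^{k+1}\lambda^{-2}\le1/(8\lambda)$. So the integer $\tau|D_k|-|D_{k+1}|$ is a positive multiple of
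$$|J_k+\varepsilon|-\lambda|J_{k+1}+\varepsilon'|,\qquad\text{where } |\varepsilon|,|\varepsilon'|\le1/(8\lambda).$$
It is positive if $W=I$ and negative otherwise.

Let $q_0,\dots,q_k$ be the cofactors of the last row of the matrix defining $D_{k+1}$. Then $q_k=D_k$. The sum $\sum_j\mu_{i+j}q_j$ is $0$ for $0\le i<k$ and $D_{k+1}$ for $i=k$. With $U(X)=\sum_l\mu_lX^{2k-l}$ and $Q(X)=\sum_jq_jX^j$, this means
$$UQ=X^{2k+1}P+R,$$
where $P,R\in\mathbb Z[X]$, $\deg R\le k$, and the coefficient of $X^k$ in $R$ is $D_{k+1}$.

Choose a power of two $E$ that exceeds $\tau$ and the $\ell_1$-norms of the coefficient vectors of $U$, $Q$ and $R$. It can be taken to depend only on $k$ and to have size $k^{O(1)}$. Put $Z=4E^3$, $a=U(Z)$ and $b=Z^{2k+1}$. The reduction outputs the triangle
$$|ax_2-bx_1|\le\tau x_2-1,\qquad x_2\le EZ^k. \tag{2}$$
Only $a$ depends on the letters of the word. It is the difference of two numbers in which each bit depends on at most one letter. So the reduction is in $\mathrm{AC}^0$.

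We have $aQ(Z)-bP(Z)=R(Z)$ and $|Q(Z)|,|R(Z)|\le EZ^k$. The number $\tau|Q(Z)|-|R(Z)|$ differs from $(\tau|D_k|-|D_{k+1}|)Z^k$ by at most $E^2Z^{k-1}<Z^k$. So it, too, is positive if $W=I$ and negative otherwise. In the first case, one of the points $\pm(P(Z),Q(Z))$ satisfies (2).

Conversely, let $x$ be an integer solution of (2), and put $r=ax_2-bx_1$. The integer $x_2R(Z)-rQ(Z)$ is divisible by $b$, and its absolute value is at most $E^3Z^{2k}<b$. Hence it is zero. Since $|r|<\tau x_2$, we get $|R(Z)|\le\tau|Q(Z)|$, and thus $W=I$. □

Integer multiplication and division are in $\mathrm{TC}^0$ [9]. Unless $\mathrm{TC}^0=\mathrm{NC}^1$, the gcd-like steps of [6] therefore cannot be replaced by a constant number of parallel rounds of polynomially many additions, multiplications, divisions and bit operations on numbers of polynomial size.
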